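# On the Fairest Tie-Breaking Rule in Bitcoin: Worst-Case Rewards of Honest Miners under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation delays cause forks, and forks move a miner's share of the block rewards away from its share of the hashrate. The size of this distortion depends on the tie-breaking rule. Earlier work compared the first-seen, random, and last-generated rules for small delays. This paper asks which of all tie-breaking rules is the fairest. We consider honest miners whose pairwise delays are fixed, satisfy the triangle inequality, and are at most $\Delta$. Let $T$ be the mean block generation interval and let $\rho=2\Delta/T$. We study the *last-seen rule*, under which a miner extends the highest block it received most recently, even at the expense of its own block. We prove that this rule gives every miner at least $(1+\rho)e^{-\rho}$ times its proportional reward, for every hashrate distribution and every $\rho$. No tie-breaking rule has a better worst-case guarantee. Every rule under which miners keep their own blocks guarantees exactly $e^{-\rho}$. The worst-case loss therefore falls from about $\rho$ to about $\rho^2/2$. Among rules that use only the miners' identities and the generation and arrival times of the tied blocks, we show that any rule without first-order unfairness must break two-block ties as the last-seen rule does. We also find a first-order optimal rule in this class when miners keep their own blocks. These results concern fairness under honest mining and give no protection against block withholding.

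**Index Terms:** Bitcoin, mining fairness, block propagation, tie-breaking rules

## I. Introduction

Bitcoin [1] is meant to reward miners in proportion to their hashrates. If large or well-connected miners earn more per hash, mining tends to concentrate in their hands. Such differences arise even when everyone follows the protocol, because blocks take time to travel and some of them are lost in forks.

Maeda, Sakurai, Nakai, and Shudo [2] derived first-order expressions for these differences under the first-seen, random, and last-generated rules. Under each rule, the unfairness is proportional to the propagation delay. In a network with equal delays, the three rules even produce the same rich-get-richer effect. One might conclude that tie-breaking can move this unfairness from one miner to another but cannot remove it.

We therefore ask the following question. *Among all tie-breaking rules, which one guarantees each miner the largest fraction of its proportional reward, and what is that fraction?*

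We answer it for honest miners with fixed delays that satisfy the triangle inequality, which is Cond. B of [2]. The optimum is attained by reversing Bitcoin's rule, so that miners prefer the block they saw last. This rule needs no timestamps and no knowledge of hashrates or delays. Our main theorem uses neither a small-delay approximation nor a bound on the size of forks.

*Contributions.* In the setting above, let $\rho$ be twice the delay bound divided by the mean block generation interval.

- We determine the optimal worst-case guarantee for every $\rho$. It is $(1+\rho)e^{-\rho}$, and the last-seen rule attains it. The three rules of [2] guarantee $e^{-\rho}$, the lowest value any rule can have (Theorem 1).

- We characterize the rules without first-order unfairness among *local* rules, which see only the miners' identities and the timing of the tied blocks. They are exactly those that agree with the last-seen rule on two-block ties (Theorem 3).

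- We solve the first-order problem for local rules under which miners keep their own blocks. For hashrate shares $\alpha_j$, the smallest possible worst-case loss is $\rho(\sum_j\alpha_j^2-\min_j\alpha_j)+O(\rho^2)$. It is attained by applying the last-seen rule only to other miners' blocks (Theorem 4).

## II. Bitcoin

Every Bitcoin block names one parent. The height of a block is its distance from the genesis block. At constant difficulty, an honest miner works on a highest block that it knows and announces each new block at once. Only blocks on the main chain earn a reward. The others are called stale.

A miner may know several highest blocks, and a tie-breaking rule then selects one. Bitcoin uses the first-seen rule, which selects the block received earliest. The random rule [3] selects uniformly, and the last-generated rule [4], [5] selects the youngest block.

The last-seen rule selects the block received latest. It differs from the last-generated rule in two ways. An older block from a distant miner can arrive after a younger block from a nearby one. Also, a miner gives up its own block when a competitor of the same height arrives.

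## III. Related Work

The closest work is that of Maeda et al. [2], from which we take the delay matrix, the triangle inequality, and the mining profit rate. Their analysis builds on the model of Sakurai and Shudo [6], which allows at most two blocks per round. In [6], the fairest of the three standard rules varied between examples, and a more general comparison was left open. Sakurai and Shudo [7] derived the first-order rich-get-richer effect for equal delays. These papers evaluate three given rules approximately. We optimize over all rules in the continuous-time model.

Decker and Wattenhofer [8] related propagation delay to forks. Mao and Venkatakrishnan [9] studied how network topology affects rewards, and Lu and Zhang [10] studied when large miners gain from slow propagation. Keller et al. [11] pointed out that miners' preference for their own blocks is a source of unfairness. Their Tailstorm protocol and FruitChains [12] improve fairness by changing the block structure and the rewards. We change only the choice among equally long chains.

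Tie-breaking has mostly been studied as a defense against selfish mining [3]–[5]. That objective is different from ours, as Section VIII explains. We also use the familiar fact that a block isolated in time is the only honest block at its height, which appears in security analyses such as [13].

## IV. Model

Let $V$ be a finite set of miners with hashrate shares $\alpha_i>0$ summing to one. The miners generate blocks according to independent Poisson processes with rates $\alpha_i/T$. Thus $T$ is the mean interval between blocks, including stale ones. Everyone knows the genesis block at time $0$, and all blocks carry the same reward.

A block generated by miner $i$ at time $t$ reaches miner $j$ at time $t+T_{ij}$, where $T_{ii}=0$. We call the hashrates and delays a *$\Delta$-network* if

$$
0\le T_{ij}\le\Delta,\qquad T_{ik}\le T_{ij}+T_{jk}\qquad\text{for all } i,j,k\in V. \tag{1}
$$

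The delays need not be symmetric. Shortest-path delays in a relay graph always satisfy the second condition. We write

$$
\rho=2\Delta/T .
$$

For distinct blocks, write $a\prec b$, and say that $a$ *precedes* $b$, if $a$ reaches the miner of $b$ before $b$ is generated. By (1), this relation is transitive, and the ancestors of a block reach every miner before the block does. The *candidates* for the parent of $b$ are the highest blocks preceding $b$. Hence

$$
\mathrm{ht}(b)=1+\max\{\mathrm{ht}(a):a\prec b\},
$$

and heights do not depend on how ties are broken.

A *tie-breaking rule* is any way of choosing the parent among the candidates. It may be randomized, and it may depend on the whole network and history. The *last-seen rule* chooses the candidate that arrived last, where a miner's own block arrives when it is generated. A rule is *loyal* if a miner chooses its own block whenever that block is a candidate. All three rules, as modeled in [2], are loyal.

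A *cut block* is a block comparable under $\prec$ with every other block. It is alone at its height, so all higher blocks descend from it. A block with no other block generated within time $\Delta$ of it is a cut block, and almost surely there are infinitely many of these. There is consequently exactly one infinite chain $c_0,c_1,c_2,\dots$, which is the *main chain*.

Let $R_i(n)$ be the number of blocks among $c_1,\dots,c_n$ generated by miner $i$. Its reward proportion and mining profit rate are

$$
r_i=\liminf_{n\to\infty}\frac{\mathbb E R_i(n)}{n},\qquad \mathrm{MPR}(i)=\frac{r_i-\alpha_i}{\alpha_i}.
$$

## V. Worst-Case Mining Fairness

### A. The Optimal Guarantee

The *guarantee* of a rule is the infimum of $r_i/\alpha_i$ over all $\Delta$-networks and all miners $i$.

**Theorem 1.** *Let $\rho>0$, and assume that all miners are honest.*

*(a) Under the last-seen rule, every miner in every $\Delta$-network satisfies*

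$$
r_i\ \ge\ (1+\rho)e^{-\rho}\,\alpha_i .
$$

*(b) No tie-breaking rule has a guarantee greater than $(1+\rho)e^{-\rho}$.*

*(c) Every rule has a guarantee of at least $e^{-\rho}$. Every loyal rule has a guarantee of exactly $e^{-\rho}$.*

All proofs are given in the appendix. Table I shows the resulting worst-case losses. Its first row corresponds to $T=600$ s and $\Delta=3$ s.

**Table I. Worst-case fraction of the proportional reward that a miner loses.**

| $\rho$ | First-seen, random, last-generated | Last-seen (optimal) |
|---|---|---|
| 0.01 | 0.995% | 0.00497% |
| 0.1 | 9.52% | 0.468% |
| 1 | 63.2% | 26.4% |

### B. Idea of the Proof

Fixed delays only shift the miners' Poisson processes in time. At a given moment, the block that a miner received most recently therefore comes from miner $i$ with probability $\alpha_i$, wherever $i$ is located. The last-seen rule builds on this block unless it is too low. That requires at least two other blocks to be generated within time $\Delta$ of it. The probability of at most one block in such a window is $(1+\rho)e^{-\rho}$.

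This is only a heuristic, because the moments at which main-chain blocks are generated are not typical moments. The proof instead counts the times at which an additional block of miner $i$ would enter the main chain. Forks reduce this count, since a competitor may arrive after the additional block. Forks also come with slower chain growth, which makes the additional block less likely to be too low. We show that the second effect compensates for the first on average, for every $\rho$.

## VI. Local Rules in the Small-Delay Regime

### A. Analytical Expression

Suppose that miner $k$ has exactly two candidates, generated by miner $i$ at time $s$ and by miner $j$ at time $s+w$. A rule is *local* if $k$ chooses the block of $j$, using fresh randomness, with a probability of the form

$$
\varphi_{ijk}(w,\,T_{ik},\,T_{jk}).
$$

The measurable functions $\varphi_{ijk}$ may not depend on the hashrates, on $T$, or on the other delays. They satisfy

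$$
\varphi_{ijk}(w,x,y)+\varphi_{jik}(-w,y,x)=1. \tag{2}
$$

Ties among three or more blocks may be broken in any way. A local rule can thus use identities, exact generation times, and arrival times. All the rules named in Section II are local.

Put $\ell_{iik}=0$, and for $i\ne j$ define

$$
\ell_{ijk}=\int_{-T_{ji}}^{T_{ij}}\varphi_{ijk}(w,T_{ik},T_{jk})\,dw. \tag{3}
$$

This measures the time offsets at which blocks of $i$ and $j$ compete and $k$ supports $j$. Throughout this section $\rho\le1$. The constant in $O(\rho^2)$ is absolute, so it does not depend on the rule, the number of miners, or their hashrates.

**Proposition 2.** *For every local rule and every $\Delta$-network,*

$$
\mathrm{MPR}(i)=\frac1T\sum_{j,k\in V}\alpha_j\alpha_k\,(T_{jk}-\ell_{ijk})+O(\rho^2). \tag{4}
$$

The leading term is the general first-order expression in the appendix of [2], written in different notation. We prove it in our model in order to have a uniform error bound.

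### B. Uniqueness of the Last-Seen Rule

**Theorem 3.** *(a) If a rule breaks two-block ties as the last-seen rule does, then $\mathrm{MPR}(i)=O(\rho^2)$ for every miner in every $\Delta$-network.*

*(b) Fix $V$, $\Delta>0$, and a local rule. Suppose that $T\cdot\mathrm{MPR}(i)\to0$ as $T\to\infty$, for every $\Delta$-network on $V$ and every $i$. Then, in every such network, the rule almost surely breaks all two-block ties as the last-seen rule does.*

Part (b) constrains both the miners whose blocks are tied and all the other miners. In particular, it is not enough for miners to give up their own blocks, and exact timestamps offer no alternative.

### C. Miners That Keep Their Own Blocks

A miner may refuse to abandon its own block. The *loyal last-seen rule* chooses the miner's own block when it is a candidate, and otherwise chooses the candidate that arrived last. Let

$$
H=\sum_{j\in V}\alpha_j^2,\qquad \alpha_{\min}=\min_{j\in V}\alpha_j .
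$$

The quantity $H$ is the Herfindahl index of the hashrates.

**Theorem 4.** *Fix a hashrate distribution.*

*(a) Under the loyal last-seen rule, every miner in every $\Delta$-network satisfies*

$$
\begin{aligned}
\mathrm{MPR}(i)&=\frac1T\sum_{j\in V}\alpha_j(\alpha_i-\alpha_j)(T_{ij}+T_{ji})+O(\rho^2)\\
&\ge-\rho\,(H-\alpha_{\min})-O(\rho^2).
\end{aligned} \tag{5}
$$

*(b) There are a $\Delta$-network with these hashrates and a miner $i$ such that every loyal local rule gives $\mathrm{MPR}(i)\le-\rho\,(H-\alpha_{\min})+O(\rho^2)$.*

Loyal rules all have the same guarantee in Theorem 1, because there the hashrate may be arbitrarily concentrated. They differ when $H$ is small. Consider a miner of negligible size at delay $\Delta$, in both directions, from a group with no internal delays. By (4), its first-order loss is $\rho$ under the first-seen rule, $\rho(1+H)/2$ under the random and last-generated rules, and $\rho H$ under the loyal last-seen rule.

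## VII. Design Implications

*The rich-get-richer effect.* When all delays between distinct miners equal $d$, the three standard rules give $\mathrm{MPR}(i)=2(d/T)(\alpha_i-H)$ to first order [2], [7]. By (5), so does the loyal last-seen rule. Under the last-seen rule this term disappears. The first-order effect is thus not forced by the longest-chain rule. A second-order distortion is unavoidable in the worst case, by Theorem 1(b).

*Delay manipulation.* The inbound- and outbound-delay strategies of [2] add a constant to all delays into or out of one miner. They preserve the triangle inequality. Applying Theorem 1(a) to all the other miners gives, under the last-seen rule,

$$
r_i-\alpha_i\le(1-\alpha_i)\bigl(1-(1+\rho)e^{-\rho}\bigr)\le\rho^2/2,
$$

where $\rho$ is computed from the manipulated delays. This bound also holds for a majority miner.

*Incentives and fairness.* Under the three rules of [2], a miner loses at first order when a delay between two other miners is shortened. Among networks satisfying (1), both last-seen rules remove this penalty, since their first-order terms contain no such delay. The last-seen rule also removes the first-order reward for sending and receiving quickly. It is therefore the endpoint of the trade-off between propagation incentives and fairness identified in [2].

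## VIII. Limitations

First, we assume honest mining. Under the last-seen rule, a withheld block released just after a competitor wins the tie at the miners who receive it. This is the most favorable situation for selfish mining [3], so the rule should not be deployed by itself. It could be combined with a filter that disfavors blocks with implausible timestamps, as in [5]. A filter that never acts on honest blocks leaves our theorems unchanged, but we do not analyze the security of that combination.

Second, we do not claim that either last-seen rule is an equilibrium. Theorem 4 covers miners who keep their own blocks, but only to first order and among local rules.

Third, delays are fixed and satisfy the triangle inequality. A miner $i$ that refuses to relay may make $T_{jk}$ exceed $T_{ji}+T_{ik}$. Our theorems do not cover that case, or delays that vary from block to block.

## IX. Conclusion

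For honest miners with fixed delays satisfying the triangle inequality, the best worst-case guarantee that tie-breaking can provide is $(1+\rho)e^{-\rho}$. The last-seen rule attains it at every fork rate. Among local rules, its treatment of two-block ties is the only one that removes first-order unfairness. If miners keep their own blocks, the optimal first-order worst-case loss among local rules is $\rho(H-\alpha_{\min})$, and the loyal last-seen rule attains it.

## Appendix: Proofs

### A. Preliminaries

In Subsections A–H we measure time in units of $T$, so that $T=1$ and $\rho=2\Delta$. We ignore coincidences between generation or arrival times of distinct blocks, which have probability zero. We write $(x)_+=\max\{x,0\}$.

Let $F_h$ be the generation time of the first block of height $h$, with $F_0=0$. Let $N_h$ be the number of blocks of height $h$. All of them are generated in $[F_h,F_h+\Delta]$, and they reach every miner by time $F_h+\rho$.

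Let $L(t)$ be the greatest height at time $t$. It is the length of the longest $\prec$-increasing sequence of blocks in $(0,t]$, and this length is subadditive over time intervals. By the subadditive ergodic theorem [14], $L(t)/t$ converges almost surely and in $L^1$ to a constant $g$. The blocks of one miner form an increasing sequence, so $\max_j\alpha_j\le g\le1$.

Let $S_i(t)$ count the main-chain blocks generated by miner $i$ up to time $t$, and let $S=\sum_iS_i$. Then $L(t-\Delta)\le S(t)\le L(t)$, and $|R_i(\lfloor gt\rfloor)-S_i(t)|\le|\lfloor gt\rfloor-S(t)|$. Hence, under every rule,

$$
g=\lim_{t\to\infty}\frac{\mathbb ES(t)}t,\qquad r_i=\liminf_{t\to\infty}\frac{\mathbb ES_i(t)}{gt}. \tag{6}
$$

We identify a block with its pair (miner, generation time) and let $\omega$ be the set of all blocks. The Mecke equation [15, Theorem 4.1] states that, for measurable $f\ge0$,

$$
\mathbb E\sum_{s:\,(i,s)\in\omega}f(s,\omega)=\alpha_i\int_0^\infty\mathbb Ef\bigl(s,\omega\cup\{(i,s)\}\bigr)\,ds. \tag{7}
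$$

### B. Inserting a Block

Subsections B–F concern the last-seen rule. Let $c_h$ be generated by miner $k_h$ at time $t_h$. For $h\ge1$, it reaches the miner of $c_{h+1}$ at time $a_h=t_h+T_{k_hk_{h+1}}<t_{h+1}$. Define

$$
G_h=\bigl(t_{h+1}-\max\{a_h,\ F_{h-1}+\rho\}\bigr)_+ .
$$

**Lemma 5.** *For every miner $i$ and every $n$, we have $\mathbb ER_i(n+1)\ge\alpha_i\sum_{h=1}^n\mathbb EG_h$.*

*Proof.* Consider the intervals

$$
J_h=\bigl\{s:\ \max\{a_h,F_{h-1}+\rho\}<s+T_{ik_{h+1}}<t_{h+1}\bigr\}.
$$

The length of $J_h$ is $G_h$. Put $z_h=t_h-T_{ik_h}$. The triangle inequality gives $z_h\le a_h-T_{ik_{h+1}}<z_{h+1}$. Thus $J_h\subseteq(z_h,z_{h+1})$, and the intervals are disjoint.

Take $s\in J_h$, and let $b=(i,s)$ and $\omega'=\omega\cup\{b\}$. Write $\mathrm{ht}'$ for heights in $\omega'$. Adding $b$ lowers no height and does not affect blocks older than $b$. Since $s>F_{h-1}+\Delta$, a block of height $h-1$ precedes $b$. Every block preceding $b$ also precedes $c_{h+1}$, and so has height at most $h$. Therefore $\mathrm{ht}'(b)\in\{h,h+1\}$.

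We claim that, for every block $e\in\omega$, the chain ending at $e$ in $\omega'$ either contains $b$ or is the same as in $\omega$. We use induction on the generation time. Suppose the new chain avoids $b$, and let $p$ and $p'$ be the old and new parents of $e$. By induction, the chain ending at $p'$ is unchanged. Hence

$$
\mathrm{ht}'(p)\ge\mathrm{ht}(p)\ge\mathrm{ht}(p')=\mathrm{ht}'(p')\ge\mathrm{ht}'(p).
$$

So $p$ and $p'$ are both candidates for $e$, in $\omega$ and in $\omega'$. Each therefore arrives no earlier than the other, and $p=p'$. This proves the claim.

Suppose that the main chain of $\omega'$ avoids $b$. By the claim it is an infinite chain of $\omega$, so it is the old main chain. Then $c_h$ still has height $h$ and is still the parent of $c_{h+1}$. But $b$ precedes $c_{h+1}$, has height at least $h$, and arrives at $k_{h+1}$ after $c_h$. This contradicts the choice of $c_h$ as the parent.

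Thus, for almost every $s\in J_1\cup\dots\cup J_n$, the inserted block is on the main chain at height at most $n+1$. Apply (7) to the indicator of this event. ∎

### C. Separating Mining Time from Delay

Let $A_h(j)$ be the time at which miner $j$ first knows a block of height $h$, with $A_0(j)=0$. Ancestors arrive first, so the greatest height known to a miner increases in steps of one.

By memorylessness, the following construction gives the same distribution of blocks. At time $A_{h-1}(j)$, miner $j$ starts a fresh exponential timer $\xi_{h,j}$ of rate $\alpha_j$. When the timer expires, $j$ generates a block of height $h$, unless a block of that height has already reached it. All timers are independent. The blocks of height $h$ and the vector $A_h$ are functions of $(A_{h-1}(j)+\xi_{h,j})_{j\in V}$, and these functions commute with translations of time.

Define

$$
X_h=\min_j\xi_{h,j},\qquad Z=(\xi_{h,j}-X_h)_{h,j},\qquad D_h=F_h-F_{h-1}-X_h .
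$$

Again by memorylessness, the $X_h$ are independent exponential variables of rate one, and they are independent of $Z$. We use three properties.

- **(P1)** We have $0\le D_h\le\Delta$. Indeed, $F_h=\min_j(A_{h-1}(j)+\xi_{h,j})$ and $F_{h-1}\le A_{h-1}(j)\le F_{h-1}+\Delta$.
- **(P2)** A block of height $h$ generated by miner $j$ is generated no earlier than $A_{h-1}(j)+X_h$.
- **(P3)** Changing $X_h$, with $Z$ and the other $X_l$ fixed, translates all blocks of height at least $h$ by the amount of the change. It leaves the lower blocks in place.

**Lemma 6.** *For every $n$, we have $\sum_{h=1}^n\mathbb E(N_h-1)\le\sum_{h=1}^n\mathbb ED_h+\Delta$.*

*Proof.* All blocks of heights $1,\dots,n$ are generated by time $F_n+\Delta$. This is a stopping time with finite mean $n+\sum_{h\le n}\mathbb ED_h+\Delta$. Blocks are generated at total rate one, so by optional stopping this mean is also the expected number of blocks generated by then. ∎

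### D. A Conditional Bound

Put $U_h=D_h+D_{h+1}\in[0,\rho]$ and

$$
\Phi(u)=e^{u}(1+\rho-u).
$$

Let $\mathcal G_h$ be the $\sigma$-field generated by $Z$ and all $X_l$ with $l\notin\{h,h+1\}$. By (P3), it determines $N_h$, $D_h$, and $D_{h+1}$.

**Lemma 7.** *For every $h\ge1$,*

$$
e^{\rho}\,\mathbb E[G_h\mid\mathcal G_h]\ \ge\ \max\Bigl\{\frac{\Phi(U_h)}{N_h},\ e^{D_{h+1}}\Bigr\}.
$$

*Proof.* Condition on $\mathcal G_h$. By (P3), the relative positions of all blocks of height at least $h+1$ are fixed. Under the last-seen rule, these positions determine the parent of every block of height at least $h+2$. The block $c_{h+1}$ is the only block of its height with infinitely many descendants. Its miner $k=k_{h+1}$ and the difference $t_{h+1}-F_{h+1}\ge0$ are therefore fixed.

Let $o=t_{h+1}-X_{h+1}$. Then $o-F_h=D_{h+1}+(t_{h+1}-F_{h+1})$ is fixed and is at least $D_{h+1}$. It follows that

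$$
F_{h-1}+\rho\ \le\ o+\rho-U_h-X_h. \tag{8}
$$

Measure from $o$ the times at which the $N_h$ blocks of height $h$ reach $k$. These relative times are fixed, by (P3). They are all at most $\rho-D_{h+1}$, and the first is at most $0$ by (P2). They thus divide $(0,\infty)$ into at most $N_h$ fixed open intervals, which we call cells.

Suppose that $0<v<X_{h+1}$, that $v$ and $X_{h+1}$ lie in the same cell, and that $X_h>\rho-U_h-v$. No block of height $h$ reaches $k$ during $[o+v,t_{h+1}]$, so $a_h<o+v$. By (8), also $F_{h-1}+\rho<o+v$. Hence $G_h$ is at least the measure of the set of such $v$. Integrating over $X_h$ and $X_{h+1}$ gives

$$
\mathbb E[G_h\mid\mathcal G_h]\ \ge\iint_{\substack{0<v<t\\ v,\,t\text{ in one cell}}}e^{-(\rho-U_h-v)_+}\,e^{-t}\,dt\,dv. \tag{9}
$$

The half-line $v>\rho-D_{h+1}$ lies in one cell, and the first factor equals one on it. It contributes $e^{-\rho+D_{h+1}}$. This proves the second bound.

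Without the restriction to one cell, the integral in (9) would be

$$
\int_0^\infty e^{-\max\{v,\ \rho-U_h\}}\,dv=e^{-\rho}\Phi(U_h).
$$

It remains to show that the restriction loses at most a factor $N_h$. Let $\nu(dv)=e^{-v}dv$ on $(0,\infty)$. The integrand is $q(v)\,\nu(dv)\,\nu(dt)$, where $q(v)=e^{v-(\rho-U_h-v)_+}$ is increasing. Write $q(v)=\int_0^\infty\mathbf 1\{q(v)>\theta\}\,d\theta$. It then suffices to treat the indicator of a half-line $I$, unbounded to the right, in place of $q$. For this indicator, the restricted integral is

$$
\frac12\sum_{\text{cells }C}\nu(C\cap I)^2\ \ge\ \frac1{N_h}\cdot\frac{\nu(I)^2}{2}
$$

by the Cauchy–Schwarz inequality. The unrestricted integral is $\nu(I)^2/2$. ∎

### E. An Elementary Inequality

**Lemma 8.** *For every $\rho>0$ there is $\kappa>0$ with the following property. If $d,d'\in[0,\rho/2]$, $u=d+d'$, and $N$ is a positive integer, then*

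$$
\max\Bigl\{\frac{\Phi(u)}N,\ e^{d'}\Bigr\}\ \ge\ 1+\rho+\kappa\bigl(u-2(N-1)\bigr). \tag{10}
$$

*Proof.* First let $\rho\ge4/3$, and put $\sigma=1-\ln(1+\rho)/\rho$. This quantity increases with $\rho$, so

$$
\sigma\ge1-\tfrac34\ln\tfrac73>0.36>\tfrac12\ln2 .
$$

Hence $N\le2^{N-1}\le e^{2\sigma(N-1)}$. The function $\ln\Phi$ is concave on $[0,\rho]$, with endpoint values $\ln(1+\rho)$ and $\rho$. Thus $\Phi(u)\ge(1+\rho)e^{\sigma u}$, and

$$
\frac{\Phi(u)}N\ge(1+\rho)\,e^{\sigma(u-2(N-1))}.
$$

Since $e^x\ge1+x$, inequality (10) holds with $\kappa=(1+\rho)\sigma$.

Now let $\rho<4/3$, and put $\kappa=2\rho/(4-\rho)$. Then $\kappa<1$, $\kappa<\rho$, and $\kappa(2-\rho/2)=\rho$. If $N\ge2$, the right side of (10) is at most

$$
1+\rho+\kappa(\rho/2+d'-2)=1+\kappa d'\le e^{d'}.
$$

If $N=1$, consider $\psi(u)=\Phi(u)-1-\rho-\kappa u$. Its derivative $e^u(\rho-u)-\kappa$ is positive at $0$, increasing for $u<\rho-1$, and decreasing for $u>\rho-1$. The derivative thus changes sign at most once on $[0,\rho]$, from positive to negative. The minimum of $\psi$ is therefore at an endpoint. We have $\psi(0)=0$ and

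$$
\psi(\rho)=e^\rho-1-\rho-\kappa\rho\ \ge\ \frac{\rho^2}{2}\Bigl(1+\frac\rho3+\frac{\rho^2}{12}-\frac1{1-\rho/4}\Bigr).
$$

The last expression is nonnegative, because

$$
\Bigl(1+\frac\rho3+\frac{\rho^2}{12}\Bigr)\Bigl(1-\frac\rho4\Bigr)=1+\frac{\rho}{12}-\frac{\rho^3}{48}\ge1
$$

for $\rho\le2$. ∎

### F. Proof of Theorem 1(a)

Lemmas 7 and 8 give

$$
e^\rho\,\mathbb EG_h\ge1+\rho+\kappa\,\mathbb E\bigl[U_h-2(N_h-1)\bigr].
$$

By (P1), $\sum_{h\le n}U_h\ge2\sum_{h\le n}D_h-\Delta$. Together with Lemma 6, this yields

$$
\sum_{h=1}^n\mathbb E\bigl[U_h-2(N_h-1)\bigr]\ge-3\Delta .
$$

Lemma 5 now gives

$$
\mathbb ER_i(n+1)\ge\alpha_ie^{-\rho}\bigl((1+\rho)n-3\kappa\Delta\bigr).
$$

Divide by $n+1$ and let $n\to\infty$. ∎

### G. Proof of Theorem 1(b) and (c)

With probability at least $e^{-\rho}$, no other block is generated within time $\Delta$ of a given block. That block is then on the main chain under every rule. Thus $\mathbb ES_i(t)\ge\alpha_ie^{-\rho}t$, and (6) with $g\le1$ gives $r_i\ge\alpha_ie^{-\rho}$.

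For the upper bounds, take two miners with $\alpha_1=\alpha<1/4$ and $T_{12}=T_{21}=\Delta$. Then $g\ge1-\alpha$. Fix any rule. Consider a maximal run $c_{h+1},\dots,c_{h+m}$ of main-chain blocks of miner 1, generated at times $s_1<\dots<s_m$. The run is finite, because miner 2 generates infinitely many cut blocks.

The block $c_h$ is the genesis block or belongs to miner 2, and $c_{h+m+1}$ belongs to miner 2. Every block of miner 2 generated in $(s_1-\Delta,s_m+\Delta)$ lies strictly between these two in the order $\prec$. Such blocks have distinct heights, so there are at most $m$ of them. We distinguish two cases.

- If $m=1$, miner 2 generates at most one block in a window of length $\rho$ around $s_1$. By (7), blocks of miner 1 with this property occur at long-run rate $\alpha(1+\rho')e^{-\rho'}$, where $\rho'=(1-\alpha)\rho$.

- If $m\ge2$, at least $m-1$ of the first $2m-1$ blocks generated after $s_1$ belong to miner 1. For a given block of miner 1, this has probability at most $\binom{2m-1}{m-1}\alpha^{m-1}\le(4\alpha)^{m-1}$.

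Counting each run at its first block and using (6), we obtain

$$
\frac{r_1}{\alpha}\le\frac1{1-\alpha}\Bigl((1+\rho')e^{-\rho'}+\sum_{m\ge2}m(4\alpha)^{m-1}\Bigr).
$$

The right side tends to $(1+\rho)e^{-\rho}$ as $\alpha\to0$. This proves (b).

Suppose now that the rule is loyal and $m=1$. A block of miner 2 in the window would have height $h+1$, and miner 2 would choose it as the parent of $c_{h+2}$. So the window contains no such block. The term $(1+\rho')e^{-\rho'}$ may then be replaced by $e^{-\rho'}$, which completes (c). ∎

### H. Proof of Proposition 2

Fix $s>2\Delta$. By (7), we may add a block $b=(i,s)$ and estimate the probability that it is stale. A block $(j,s+w)$ is incomparable with $b$ exactly when $-T_{ji}<w<T_{ij}$. If there is no such block, $b$ is a cut block.

The interval $[s-2\Delta,s+2\Delta]$ contains two or more other blocks with probability at most $2\rho^2$. It remains to consider the case where it contains exactly one other block $b'=(j,s+w)$, and $b'$ is incomparable with $b$. This case has density $\alpha_je^{-2\rho}\,dw$ and total probability at most $\rho$.

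In this case, every other block precedes both $b$ and $b'$ or follows both. These two are therefore the only blocks at their height. The first block after time $s+2\Delta$ has exactly these two candidates. It is generated by miner $k$ with probability $\alpha_k$, and it then chooses $b'$ with probability $\varphi_{ijk}(w,T_{ik},T_{jk})$. With probability at least $e^{-\Delta}$ it is a cut block, so that its choice is final.

The probability that $b$ is stale is thus $\beta_i+O(\rho^2)$, uniformly in $s$, where

$$
\beta_i=\sum_{j,k}\alpha_j\alpha_k\ell_{ijk}\le\rho .
$$

By (2) and (3), $\ell_{ijk}+\ell_{jik}=T_{ij}+T_{ji}$. Hence $\sum_i\alpha_i\beta_i=\bar f$, where $\bar f=\sum_{j,k}\alpha_j\alpha_kT_{jk}\le\rho/2$. Equation (6) gives $g=1-\bar f+O(\rho^2)$. Counting cut blocks also gives $g\ge e^{-\rho}\ge e^{-1}$. Therefore

$$
\frac{r_i}{\alpha_i}=\frac{1-\beta_i+O(\rho^2)}{g}=1+\bar f-\beta_i+O(\rho^2).
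$$

Restoring the unit $T$ gives (4). ∎

### I. Proof of Theorem 3

(a) The last-seen rule has $\varphi_{ijk}(w,x,y)=\mathbf 1\{w>x-y\}$. By (1), $-T_{ji}\le T_{ik}-T_{jk}\le T_{ij}$. Hence

$$
\ell_{ijk}=T_{ij}+T_{jk}-T_{ik}\qquad\text{for all } i,j,k. \tag{11}
$$

The sum in (4) becomes $\sum_{j,k}\alpha_j\alpha_k(T_{ik}-T_{ij})=0$.

(b) Fix a delay matrix satisfying (1). By Proposition 2 and the hypothesis, the quadratic form $\sum_{j,k}\alpha_j\alpha_k(T_{jk}-\ell_{ijk})$ vanishes for all positive hashrates. Its coefficients do not depend on the hashrates, so

$$
\ell_{ijk}+\ell_{ikj}=T_{jk}+T_{kj}\qquad\text{for all } i,j,k. \tag{12}
$$

Taking $k=j$ gives $\ell_{ijj}=0$. Thus a miner almost surely gives up its own block in a two-block tie, as it does under the last-seen rule.

Now let $i,j,k$ be distinct. Fix $x,y\in[0,\Delta]$ and $z\in[(y-x)_+,\Delta]$, and set

$$
T_{ik}=x,\qquad T_{jk}=y,\qquad T_{ji}=z,\qquad T_{ij}=T_{ki}=T_{kj}=\Delta .
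$$

Five of the six triangle inequalities have a term $\Delta$ on the right side, and the sixth is $y\le z+x$. Place every remaining miner at the location of $k$, with the same delays as $k$. The matrix then satisfies (1), and (12) reads

$$
\int_{-z}^{\Delta}\varphi_{ijk}(w,x,y)\,dw+\int_{-\Delta}^{x}\varphi_{ikj}(w,\Delta,\Delta)\,dw=y+\Delta. \tag{13}
$$

Only the first lower limit depends on $z$. Therefore

$$
\varphi_{ijk}(w,x,y)=0\quad\text{for almost every } w\in(-\Delta,\ \min\{0,x-y\}).
$$

Exchanging $i$ and $j$ and using (2) gives

$$
\varphi_{ijk}(w,x,y)=1\quad\text{for almost every } w\in(\max\{0,x-y\},\ \Delta).
$$

These two conclusions hold for every ordered triple of distinct miners and all $x,y$. In particular, $\varphi_{ikj}(w,\Delta,\Delta)=\mathbf 1\{w>0\}$ almost everywhere on $(-\Delta,\Delta)$. The second integral in (13) thus equals $x$. Taking $z=\Delta$, we obtain

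$$
\int_{-\Delta}^{\Delta}\varphi_{ijk}(w,x,y)\,dw=\Delta-(x-y).
$$

If $x>y$, this forces $\varphi_{ijk}=0$ almost everywhere on $(0,x-y)$. If $x<y$, it forces $\varphi_{ijk}=1$ almost everywhere on $(x-y,0)$. Hence $\varphi_{ijk}(w,x,y)=\mathbf 1\{w>x-y\}$ for almost every $w\in(-\Delta,\Delta)$.

In a $\Delta$-network, the generation times of two tied blocks differ by less than $\Delta$. Almost surely no such difference lies in a given null set. This proves (b). ∎

### J. Proof of Theorem 4

(a) Let $j\ne i$. By (11), the last-seen rule has $\ell_{iji}=T_{ij}+T_{ji}$ and $\ell_{ijj}=0$. The loyal last-seen rule exchanges these two values and leaves the others unchanged. The sum in (4), which was zero, becomes

$$
\sum_j\alpha_j(\alpha_i-\alpha_j)(T_{ij}+T_{ji}).
$$

Since $\alpha_i\ge\alpha_{\min}$ and $0\le T_{ij}+T_{ji}\le2\Delta$, this is at least

$$
-2\Delta\sum_j\alpha_j(\alpha_j-\alpha_{\min})=-2\Delta(H-\alpha_{\min}).
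$$

(b) Choose $i$ with $\alpha_i=\alpha_{\min}$. Set $T_{ij}=T_{ji}=\Delta$ for all $j\ne i$, and set all other delays to zero. This is a $\Delta$-network, and $\sum_{j,k}\alpha_j\alpha_kT_{jk}=2\Delta\alpha_i(1-\alpha_i)$. Every loyal local rule has $\ell_{ijj}=2\Delta$ for $j\ne i$, and all other $\ell_{ijk}$ are nonnegative. The sum in (4) is therefore at most

$$
2\Delta\Bigl(\alpha_i(1-\alpha_i)-\sum_{j\ne i}\alpha_j^2\Bigr)=-2\Delta(H-\alpha_{\min}).
$$

Dividing by $T$ completes the proof. ∎
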